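\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[title]{appendix}

\newcommand{\bo}[1]{\mathbf{#1}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\var}{\mathbb{V}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\trace}{\mathrm{Tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Num}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{How many equivalent representations do dependent sensitivity indices
need? Near-optimal bounds and an exponential gap with Shapley effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main and total dependent sensitivity indices of an input bracket its
Shapley effect. With $d$ dependent inputs, all three are averages over
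$2^{d-1}$ coalitions. This study asks how many coalitions must be kept if one
reweighted sum is to reproduce an index, within a fixed factor, for every
square-integrable model. For any non-singular Gaussian copula,
$O(\varepsilon^{-2}d^2\log(d/\varepsilon))$ coalitions give the total index
within a factor $1+\varepsilon$, and a number of order $d^2$ can be necessary.
In contrast, there are Gaussian inputs for which the Shapley effect needs
$3^{\lfloor (d-2)/3\rfloor}$ coalitions, and others for which the main index
needs all of them, however large the factor. The upper end of the bracket is
thus exponentially more compressible than the quantity it bounds. Without an
assumption on the copula, the total index can need $2^{d-2}$ coalitions.
\end{abstract}

\section{Introduction}

Shapley effects \cite{owen14,song16,owen17} and Sobol' indices of
Rosenblatt-transformed inputs \cite{mara15,lamboni21} are two standard ways of
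measuring the importance of non-independent inputs $\bo X=(X_1,\ldots,X_d)$ in a
model $f(\bo X)$. The dependent sensitivity indices (DSIs) of Lamboni connect
them. For each coalition $u$ of inputs other than $X_j$, one rewrites the model
as a function of independent variables, one of which represents $X_j$ given
$\bo X_u$. This is an equivalent representation (ER) of the model. Averaging the
main and total Sobol' indices of that variable over $u$ gives $DS_j$ and
$DS_{T_j}$. It is proved in \cite{lamboni26} that the Shapley effect $Sh_j$
satisfies
\begin{equation}\label{eq:bracket}
DS_j\le Sh_j\le DS_{T_j},
\end{equation}
and the total DSI is proposed there as a cheaper tool for screening.

The costs being compared are nevertheless all exponential. The scheme in
\cite{lamboni26} uses $d\binom{d-1}{\lfloor (d-1)/2\rfloor}$ ERs, and exact
formulas for Shapley effects use about $2^d$ terms \cite{plischke21}. Savings
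are available when the inputs split into independent groups
\cite{broto18,lamboni26}. One can also draw permutations at random
\cite{song16}. This controls the absolute error for a given model, but not the
relative error, and it does not preserve the upper-bound in (\ref{eq:bracket}).

In this paper, we ask whether most coalitions can be discarded once and for
all. The retained coalitions and their weights may depend on the law of
$\bo X$, but they must give the index within a fixed factor for \emph{every}
model. Table~\ref{tab:res} summarizes the answer.

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\hline\hline
Index & Inputs & Can be necessary & Always sufficient\\
\hline
$DS_{T_j}$ & Gaussian copula & $\lfloor (d-1)/4\rfloor^2$ & $O(d^2\log d)$\\
$Sh_j$ & Gaussian copula & $3^{\lfloor (d-2)/3\rfloor}$ & $2^{d-1}$\\
$DS_j$ & Gaussian copula & $2^{d-1}$ & $2^{d-1}$\\
$DS_{T_j}$ & any density & $2^{d-2}$ & $2^{d-1}$\\
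\hline\hline
\end{tabular}
\caption{Number of coalitions for a fixed factor $1<\kappa<2$. The last three
rows hold for every finite factor.}
\label{tab:res}
\end{table}

The first row is a spectral sparsification result in infinite dimension. For
linear models of Gaussian inputs the three indices coincide (see
\cite{lamboni26}), and the theorem of Batson, Spielman and Srivastava
\cite{bss12} gives $O(d/\varepsilon^2)$ coalitions. For general sums of positive
semidefinite matrices, the bound of Basu, Kothari, Liu and Meka \cite{bklm25}
contains the logarithm of the matrix size. Applied to polynomial models, it
diverges with the degree. Near-linear sparsifiers are known for quantum cut
Hamiltonians \cite{bbkp26}, which also act on a finite-dimensional space. For
exponential models, our question becomes that of sparsifying a bounded
regression loss. Such losses are treated in \cite[Theorem 3.17]{jlls23} for
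parameters of polynomially bounded norm. The difficulty here is to cover all of
$L^2$, with no restriction on the degree, the smoothness or the condition
number.

Section~\ref{sec:pre} recalls the indices and formulates the problem.
Section~\ref{sec:main} states the upper- and lower-bounds.
Section~\ref{sec:test} treats an explicit example, and Section~\ref{sec:con}
concludes. The main proofs are in the appendices.

\section*{General notation}

Throughout, $d\ge2$ and the input $j$ is fixed. A coalition is a set
$u\subseteq\{1,\ldots,d\}\setminus\{j\}$, and $\bo X_u:=(X_i,\,i\in u)$. A model
is any $f$ with $\Sigma:=\var[f(\bo X)]\in(0,\infty)$. For self-adjoint
operators, $A\preceq B$ means that $B-A$ is positive semidefinite. The letter
$C$ denotes absolute constants that may change from line to line.

\section{Dependent sensitivity indices and sparse designs}\label{sec:pre}

\subsection{Three averages over coalitions}

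Given $u$, order the inputs so that $u$ comes first and $j$ next. None of our
results depends on the remaining choices in this ordering. The innovation of an
input is its conditional distribution function given its predecessors,
evaluated at that input. The innovations are independent, and expressing
$f(\bo X)$ in terms of them gives an ER. Let $\sigma^{fo}_{u,j}$ and
$\sigma^{tot}_{u,j}$ be the first-order and total-effect variances of the
innovation of $X_j$ in this ER. Put
$$
\sigma^{sh}_{u,j}:=\var\{\esp[f(\bo X)|\bo X_u,X_j]\}
-\var\{\esp[f(\bo X)|\bo X_u]\},
$$
\begin{equation}\label{eq:lambda}
\lambda_u:=\frac1d\binom{d-1}{|u|}^{-1}=\int_0^1y^{|u|}(1-y)^{d-1-|u|}\,dy .
\end{equation}
Then
$$
DS_j=\frac1\Sigma\sum_u\lambda_u\sigma^{fo}_{u,j},\qquad
Sh_j=\frac1\Sigma\sum_u\lambda_u\sigma^{sh}_{u,j},\qquad
DS_{T_j}=\frac1\Sigma\sum_u\lambda_u\sigma^{tot}_{u,j}.
$$
When $\bo X$ has independent blocks, \cite{lamboni26} defines the DSIs by sums
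within the block of $j$. The values are the same, because $\lambda$ is the law
of the set of predecessors of $j$ in a uniform permutation.

\begin{definition}
Let $1\le\kappa<\infty$ and $*\in\{fo,sh,tot\}$. A $\kappa$-design of type $*$
is a family of weights $\omega_u\ge0$ such that, for every model $f$,
\begin{equation}\label{eq:design}
\sum_u\lambda_u\sigma^*_{u,j}\;\le\;\sum_u\omega_u\sigma^*_{u,j}\;\le\;
\kappa\sum_u\lambda_u\sigma^*_{u,j}.
\end{equation}
The least number of non-zero weights in such a design is denoted by
$R_j^*(\kappa)$.
\end{definition}

\subsection{Gaussian copulas}

We say that $\bo X$ has a Gaussian copula if $X_i=F_i^{-1}(\Phi(Y_i))$, where
the marginal distribution functions $F_i$ are continuous and $\bo Y$ is a
non-singular Gaussian vector with standard marginals. Write $\bo Y$ as an
invertible linear image of a standard Gaussian vector $\bo G$. Models are then
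identified with non-constant square-integrable functions of $\bo G$. Define unit
vectors $e_u\in\R^d$ by
$$
\ip{e_u}{\bo G}=\frac{Y_j-\esp[Y_j|\bo Y_u]}{\sqrt{\var[Y_j|\bo Y_u]}} .
$$
Up to the map $\Phi$, the innovations of an ER are the coordinates of $\bo G$ in
an orthonormal basis containing $e_u$. Therefore
\begin{equation}\label{eq:delta}
\sigma^{tot}_{u,j}=\ip{f}{\Delta_{e_u}f},\qquad
\Delta_ef:=f-\esp\big[f\,\big|\,\bo G-\ip{e}{\bo G}e\big].
\end{equation}
The operators $\Delta_e$ are orthogonal projections of $L^2$, and in general
they do not commute.

Our examples rely on the following classical fact.

\begin{lemma}\label{lem:path}
Let $\bo U$ be a Gaussian vector whose precision matrix has non-positive
off-diagonal entries, and join two coordinates when their entry is non-zero.
Observe some differences $U_a-U_b$, each with an independent standard Gaussian
noise, and add the corresponding edges. Observe also some coordinates, and
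delete them. The conditional covariance of two remaining coordinates is positive
if a path joins them, and zero otherwise.
\end{lemma}

\begin{proof}
A noisy difference adds $(y_a-y_b)^2$ to the quadratic form of the precision
matrix. Observing coordinates selects a principal submatrix. For large $c$, the
result is $c(I-P)$, where $P$ has non-negative entries and $\|P\|<1$. Its
inverse is $c^{-1}\sum_{k\ge0}P^k$.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{Upper-bounds for total indices}

We start with a one-sided bound that uses only $2d$ ERs.

\begin{theorem}\label{theo:dom}
Assume that $\bo X$ has a Gaussian copula. There is a family $\mathcal S$ of at
most $2d$ coalitions such that, for every model,
$$
Sh_j\le DS_{T_j}\le\frac1\Sigma\max_v\sigma^{tot}_{v,j}
\le\frac6\Sigma\sum_{u\in\mathcal S}\sigma^{tot}_{u,j}.
$$
\end{theorem}

\begin{proof}
See Appendix~\ref{app:dom}.
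\end{proof}

This bound ignores the weights $\lambda_u$, so it may be far above $DS_{T_j}$.
A two-sided bound follows from the next result, which holds for arbitrary
directions.

\begin{theorem}\label{theo:sparse}
Let $e_1,\ldots,e_R$ be unit vectors of $\R^d$, with $R\ge2$ and repetitions
allowed, and let $0<\varepsilon\le1$. There are weights $\omega_i\ge0$, of which
at most $C\varepsilon^{-2}d\log(d/\varepsilon)\log R$ are non-zero, such that
$$
\sum_{i=1}^R\Delta_{e_i}\;\preceq\;\sum_{i=1}^R\omega_i\Delta_{e_i}\;\preceq\;
(1+\varepsilon)\sum_{i=1}^R\Delta_{e_i}.
$$
\end{theorem}

\begin{proof}
See Appendix~\ref{app:sparse}.
\end{proof}

The proof has three main steps. A lifting to $\R^{2d}$ removes any dependence
on the conditioning of the vectors. A trace estimate, obtained from exterior
powers of products of random projections, removes the dimension factor from
matrix concentration on polynomials. A localization in phase space then passes
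from polynomials to all of $L^2$. Around these steps we use known devices:
spanning subsets of maximal determinant \cite{bmv23,wy23}, their successive
removal \cite{vx12}, random halving, and a union bound graded by size in the
manner of \cite{karger99}.

\begin{corollary}\label{coro:main}
Assume that $\bo X$ has a Gaussian copula, and let $0<\varepsilon\le1$. Then
$$
R_j^{tot}(1+\varepsilon)\le C\varepsilon^{-2}d^2\log(d/\varepsilon).
$$
The design depends only on the correlation matrix, and every model satisfies
$$
Sh_j\le DS_{T_j}\le\frac1\Sigma\sum_u\omega_u\sigma^{tot}_{u,j}
\le(1+\varepsilon)DS_{T_j}.
$$
\end{corollary}

\begin{proof}
Let $R:=\mathrm{lcm}(1,\ldots,d)$, so that $\log R\le Cd$ by Chebyshev's bound.
Expanding the integral in (\ref{eq:lambda}) shows that $R\lambda_u$ is an
integer. Apply Theorem~\ref{theo:sparse} to the list in which $e_u$ occurs
$R\lambda_u$ times. Divide by $R$, and use (\ref{eq:delta}) and
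(\ref{eq:bracket}).
\end{proof}

If $X_j$ lies in an independent block with a Gaussian copula, conditioning on
the other blocks shows that $d$ can be replaced by the size of that block. The
other blocks may have any law.

Each retained term is a pick-freeze expectation,
$$
\sigma^{tot}_{u,j}=\tfrac12\,\esp\Big[\big(f(\bo G)
-f(\bo G+(Z'-\ip{e_u}{\bo G})e_u)\big)^2\Big],
$$
with $Z'$ an independent standard Gaussian variable. For fixed $\varepsilon$,
the $d$ total indices together thus take $O(d^3\log d)$ model runs per Monte
Carlo draw.

\subsection{Lower-bounds}

The exponent $2$ in Corollary~\ref{coro:main} is optimal, although $O(d)$
coalitions suffice for linear Gaussian models.

\begin{theorem}\label{theo:quad}
Let $d\ge5$ and $n:=\lfloor(d-1)/4\rfloor$. Let $\kappa\ge1$, and let $k$ be an
integer with $4^k>2\kappa$. There is a non-singular Gaussian vector $\bo X$ for
which
$$
R_j^{tot}(\kappa)\ge\lceil n/k\rceil^2 .
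$$
\end{theorem}

\begin{proof}
See Appendix~\ref{app:quad}.
\end{proof}

The second factor $n$ comes from widely separated scales. A similar effect is
known for regression losses (see \cite{mmwy22} and
\cite[Section 1.3.1]{jlls23}). Here it has to be produced by the partial
correlations of a single matrix and by the weights $\lambda_u$.

The last result shows that Corollary~\ref{coro:main} extends neither to the
other two indices nor to arbitrary laws.

\begin{theorem}\label{theo:exp}
Let $d\ge5$. Each of the following statements holds, with a single law, for all
finite $\kappa$.
\begin{itemize}
\item[(i)] There is a Gaussian vector, whose covariance matrix has condition
number at most $13$, with $R_j^{sh}(\kappa)\ge3^{\lfloor(d-2)/3\rfloor}$.
\item[(ii)] If $\bo X$ is Gaussian with all correlations equal to $1/2$, then
$R_j^{fo}(\kappa)=2^{d-1}$.
\item[(iii)] There is a law with a density for which
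$R_j^{tot}(\kappa)\ge2^{d-2}$.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:exp}.
\end{proof}

\section{An analytical test case}\label{sec:test}

Take $j=1$ and fix $u\subseteq\{2,\ldots,d-1\}$. Let $U_1$, the $U_i$ with
$i\in u$, and $\nu_2,\ldots,\nu_d$ be independent standard Gaussian variables.
Define the inputs $\bo Y=\bo Y^{(u)}$ by $Y_1:=U_1$ and, for $i\ge2$,
\begin{equation}\label{eq:chain}
Y_i:=U_i-U_{i-1}+\nu_i\quad\text{if }i\in u,\qquad
Y_i:=U_i:=U_{i-1}+\nu_i\quad\text{if }i\notin u .
\end{equation}
For $u=\emptyset$ this is a random walk.

Let $v\ne u$ be a coalition, and let $i$ be the first index at which $v$ and $u$
differ. The inputs after $Y_i$ depend on the earlier variables only through
$U_i$. If $i\in v\setminus u$, then $U_i$ is observed. If $i\in u\setminus v$,
then $Y_i$ is not observed and $U_i$ is independent of $Y_1,\ldots,Y_{i-1}$. In
both cases $e_v=e_{v_i}$, where $v_i:=(u\cap\{2,\ldots,i\})\triangle\{i\}$.
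Summing (\ref{eq:lambda}) over the coalitions with the same $i$ gives, for every
model,
$$
DS_{T_1}=\frac1\Sigma\left(\lambda_u\sigma^{tot}_{u,1}
+\sum_{i=2}^d\frac1i\binom{i-1}{|v_i|}^{-1}\sigma^{tot}_{v_i,1}\right).
$$
This is an exact design with $d$ coalitions.

By Lemma~\ref{lem:path}, the model $f=Y_d$ satisfies
\begin{equation}\label{eq:key}
\sigma^{tot}_{v,1}=\frac{\cov(Y_1,Y_d|\bo Y_v)^2}{\var[Y_1|\bo Y_v]}>0
\quad\Longleftrightarrow\quad v=u .
\end{equation}
Hence every design contains $u$. For $d=30$ and $|u|=14$, a random permutation
produces $u$ with probability $\lambda_u\approx4.3\times10^{-10}$. Thirty
well-chosen ERs are exact, whereas permutation sampling needs billions of draws
on average before it meets this coalition.

\section{Conclusion}\label{sec:con}

Under a Gaussian copula, the worst-case number of ERs needed for a total DSI is
$d^2$ up to a logarithmic factor. The corresponding numbers for the Shapley
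effect and the main DSI are exponential. This gives a precise sense in which the
total DSI is the cheaper quantity in (\ref{eq:bracket}).

These results concern relative errors that are uniform over models, and the
Monte Carlo error of each retained term comes in addition. Choosing a design
needs no model run, but we do not give a polynomial-time algorithm for it. We
also leave open whether the factor $\log d$ can be removed, and which other
copulas admit designs of polynomial size.

\begin{appendices}

\section{Operators on Gaussian space}\label{app:ops}

We recall standard facts (see \cite{janson97,folland89,cahill69}). Let
$\mathcal H_m$ be the complex $L^2$ space of the standard Gaussian measure on
$\R^m$. Inner products are antilinear in the first argument, and operator
integrals are weak integrals. The functions
$E_z(g):=\exp(z^Tg-z^Tz/2)$, $z\in\C^m$, span a dense subspace, and
$\ip{E_y}{E_z}=e^{\ip yz}$. A bounded operator $B$ is determined by its
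\emph{symbol} $z\mapsto e^{-|z|^2}\ip{E_z}{BE_z}$.

A real contraction $T$ between Euclidean spaces induces a contraction
$\Gamma(T)$ by $\Gamma(T)E_z=E_{Tz}$. The map $\Gamma$ respects products and
adjoints. For a unit vector $h\in\R^m$, let $\partial_h$ be the derivative along
$h$ and $\Num_h:=\partial_h^*\partial_h$. Let $\Num$ be the sum of the $\Num_h$
over an orthonormal basis. These operators give the Hermite degree along $h$ and
the total Hermite degree. For $|r|\le1$, with $0^0=1$,
$$
\Gamma(I-(1-r)hh^T)=r^{\Num_h},\qquad \Gamma(rI)=r^{\Num},\qquad
\Delta_h=I-\Gamma(I-hh^T).
$$

The Weyl operators $W(x)E_z:=e^{-|x|^2/2-\ip xz}E_{z+x}$, $x\in\C^m$, are
unitary, and $W(x)W(y)$ equals $W(x+y)$ up to a phase. They satisfy
\begin{equation}\label{eq:weyl}
W(x)^*\partial_hW(x)=\partial_h+\ip hx,\qquad
W(x)^*W(y)W(x)=e^{2i\,\mathrm{Im}\ip xy}W(y).
\end{equation}
If $B$ has trace class, then $\trace B$ is $\pi^{-m}$ times the integral of its
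symbol, and
\begin{equation}\label{eq:resol}
\pi^{-m}\int_{\C^m}W(x)BW(x)^*\,dx=(\trace B)\,I .
\end{equation}

We call $A=I-r^{\Num_h}$, with $-1/2\le r\le0$, an \emph{elementary operator}
with direction $h$. The case $r=0$ is $\Delta_h$. Inspecting eigenvalues gives
\begin{equation}\label{eq:elem}
\tfrac34\Delta_h\preceq A\preceq\tfrac32\Delta_h .
\end{equation}
Moreover,
\begin{equation}\label{eq:fourier}
r^{\Num_h}=\int_\C\varphi_r(\zeta)W(\zeta h)\,d\zeta,\qquad
\varphi_r(\zeta):=\frac1{\pi(1-r)}\exp\Big(-\frac{(1+r)|\zeta|^2}{2(1-r)}\Big),
\end{equation}
since both sides have the symbol $\exp(-(1-r)|\ip hz|^2)$. Note that
$\int(1+|\zeta|^2)\varphi_r\le C$ for $-1/2\le r\le0$.

For $0<q<1$, put $M_{q,x}:=W(x)q^{\Num}W(x)^*$. The definitions give
\begin{equation}\label{eq:Maction}
M_{q,x}E_z=e^{(1-q)\ip x{z-x}}E_{qz+(1-q)x}.
\end{equation}
For a contraction $T$ of $\R^m$, a Gaussian integration of the symbol then
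yields
\begin{equation}\label{eq:trace}
\trace\big(\Gamma(T)M_{q,x}\big)=
\frac{\exp\big((1-q)^2\ip x{(I-qT)^{-1}Tx}-(1-q)|x|^2\big)}{\det(I-qT)} .
\end{equation}
The numerator has modulus at most $1$, because $\|(I-qT)^{-1}T\|\le(1-q)^{-1}$.

\section{Proof of Theorem \ref{theo:dom}}\label{app:dom}

Call unit vectors $h_1,\ldots,h_n$ of $\R^m$ a \emph{frame} if
$\sum_lh_lh_l^T\succeq I/3$. This forces $m\le n$. For a frame, we write
$L:=\sum_l\Delta_{h_l}$. If $P_0$ is the projection on constants, then
\begin{equation}\label{eq:gap}
L\succeq\tfrac13(I-P_0).
\end{equation}
Indeed, the eigenspace $\{\Num=k\}$, $k\ge1$, is invariant under every $\Num_h$.
On it we have $\Delta_h\succeq\Num_h/k$. Also $\sum_l\Num_{h_l}\succeq\Num/3$,
because $\ip f{\Num_hf}=\|\partial_hf\|^2$.

Say that a list $S$ of unit vectors \emph{dominates} a unit vector $e$ if
$ee^T\preceq Q_S:=\sum_{e'\in S}e'e'^T$. A list dominates its own members. The
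next lemma is known \cite{bmv23,wy23}, and we include its proof.

\begin{lemma}\label{lem:span}
A list of $R$ unit vectors of $\R^d$ has a sublist of length $\min(R,2d)$ that
dominates all its members.
\end{lemma}

\begin{proof}
Assume $R>2d$ and work in the span of the list. Choose $S$ of length $2d$
maximizing $\det Q_S$. Take a member $e$ outside $S$, and put $Q':=Q_S+ee^T$.
Removing a vector $h$ from $Q'$ multiplies the determinant by $1-h^TQ'^{-1}h$.
So $e^TQ'^{-1}e$ is the least of $2d+1$ numbers whose sum is at most $d$. Hence
$ee^T\preceq Q'/2$, that is, $ee^T\preceq Q_S$.
\end{proof}

The matrix $Q_S$ may be nearly singular. The following lifting deals with this.

\begin{lemma}\label{lem:lift}
Let $S$ be a non-empty list of unit vectors of $\R^d$. To each unit vector $e$
dominated by $S$ one can attach an elementary operator $A_e$, on a common space
$\mathcal H_m$, so that:
\begin{itemize}
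\item[(a)] the directions of the $A_e$, $e\in S$, form a frame;
\item[(b)] for finitely many real $c_e$, the inequality $\sum c_eA_e\succeq0$
implies $\sum c_e\Delta_e\succeq0$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $Q:=Q_S$. On the range of $Q$, define
$Dx:=(x,\,2^{-1/2}Q^{-1/2}x)\in\R^{2d}$. Let $V\simeq\R^m$ be the image of $D$.
A dominated vector $e$ lies in the range of $Q$ and has $e^TQ^{-1}e\le1$. Thus
$b_e:=De$ satisfies $1\le|b_e|^2\le3/2$, and $A_e:=I-\Gamma(I_V-b_eb_e^T)$ is
elementary, with $r=1-|b_e|^2$.

On $V$, the matrix $\sum_{e\in S}b_eb_e^T=DQD^T$ has the same eigenvalues as
$Q^{1/2}D^TDQ^{1/2}=Q+I/2$. They are at least $1/2$, and $|b_e|^2\le3/2$ gives
(a).

For (b), tensor the inequality with the identity on the Gaussian space of
$V^\perp$. This gives $\sum c_e(I-\Gamma(I-b_eb_e^T))\succeq0$ on
$\mathcal H_{2d}$. Now compress by the isometry $\Gamma(\iota)$, where
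$\iota x:=(x,0)$, and use $\iota^T(I-b_eb_e^T)\iota=I-ee^T$.
\end{proof}

To prove Theorem~\ref{theo:dom}, apply Lemma~\ref{lem:span} to the vectors
$e_u$, and let $\mathcal S$ index the resulting sublist. By Lemma~\ref{lem:lift}(a),
(\ref{eq:elem}) and (\ref{eq:gap}), every coalition $v$ satisfies
$$
A_{e_v}\preceq\tfrac32(I-P_0)\preceq\tfrac92L\preceq6\sum_{u\in\mathcal S}A_{e_u}.
$$
Lemma~\ref{lem:lift}(b) and (\ref{eq:delta}) give the last inequality of the
theorem. The other two follow from (\ref{eq:bracket}) and $\sum_u\lambda_u=1$.
\hfill$\square$

\section{Proof of Theorem \ref{theo:sparse}}\label{app:sparse}

\subsection{A trace estimate}

For an integer $p\ge2$, let $\Pi$ be the projection of $\mathcal H_m$ on
polynomials of degree at most $p$. Put $\Pi_x:=W(x)\Pi W(x)^*$.

\begin{lemma}\label{lem:trace}
For any frame, any $x\in\C^m$ and any $\beta\ge6\log(mp)$,
$$
\trace\big(\Pi_xe^{-\beta L}\big)\le30 .
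$$
\end{lemma}

\begin{proof}
Let $(T_\beta)_{\beta\ge0}$ start at $I$ and, for each $l$, be multiplied on the
left by $I-h_lh_l^T$ at the times of an independent Poisson process of rate $1$.
Expanding the exponential gives $e^{-\beta L}=\esp\,\Gamma(T_\beta)$. With
$q:=1-1/p$ we have $q^p\ge1/4$, so $\Pi_x\preceq4M_{q,x}$. By (\ref{eq:trace}),
$$
\trace\big(\Pi_xe^{-\beta L}\big)\le4\,\esp\,|\det(I-qT_\beta)|^{-1}.
$$
Let $s_i\le1$ be the singular values of a contraction $T$. Weyl's inequality
$|\trace T^k|\le\sum_is_i^k$ and the series for $\log\det$ give
$$
|\det(I-qT)|^{-1}\le\prod_i(1-qs_i)^{-1}\le\prod_i(1+ps_i)
\le e\det(I+mp^2T^TT).
$$
The last step uses $1+ps\le(1+1/m)(1+mp^2s^2)$. In terms of exterior powers and
Hilbert--Schmidt norms,
$$
\det(I+mp^2T^TT)=\sum_{k=0}^m(mp^2)^k\,\|{\wedge^k}T\|_{HS}^2 .
$$

For a symmetric matrix $H$, let $H^{[k]}$ be the derivative of $\wedge^k(I+tH)$
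at $t=0$. It is linear in $H$, and its eigenvalues are sums of $k$ eigenvalues
of $H$. The operator $\wedge^k(I-hh^T)=I-(hh^T)^{[k]}$ is an orthogonal
projection, and $\sum_l(h_lh_l^T)^{[k]}\succeq(k/3)I$. Hence
$$
\frac{d}{d\beta}\esp\|{\wedge^k}T_\beta\|_{HS}^2
=-\esp\,\trace\Big[({\wedge^k}T_\beta)^T\sum_l(h_lh_l^T)^{[k]}\,
{\wedge^k}T_\beta\Big]
\le-\frac k3\,\esp\|{\wedge^k}T_\beta\|_{HS}^2 .
$$
Thus $\esp\|{\wedge^k}T_\beta\|^2_{HS}\le\binom mke^{-k\beta/3}$. The trace is
therefore at most $4e(1+mp^2e^{-\beta/3})^m\le4e^2<30$.
\end{proof}

\subsection{Random signs}

\begin{lemma}\label{lem:signs}
Let $h_1,\ldots,h_n$ be a frame of $\R^m$. Let $A_1,\ldots,A_N$ be elementary
operators on $\mathcal H_m$, with $N\ge\max(n,2)$, and let $0<\theta\le1$. If
$\xi_1,\ldots,\xi_N$ are independent uniform signs, then with probability at
least $3/4$,
$$
\pm\sum_i\xi_iA_i\;\preceq\;\theta\sum_iA_i+\frac{C\log N}{\theta}\,L .
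$$
\end{lemma}

\begin{proof}
Take $p:=N^{10}$ and $\beta:=66\log N\ge6\log(mp)$, and put
$$
B:=\theta\sum_i\xi_iA_i-\theta^2\sum_iA_i-\beta L .
$$
By the symmetry of the signs, it suffices to show that $B\preceq C(\log N)L$
with probability at least $7/8$. The operator $B$ is a combination of at most
$2N$ elementary operators. The absolute values of its coefficients sum to at
most $CN^2$, so $\|B\|\le CN^2$. Let $\Lambda(x)$ be the largest eigenvalue of
the compression of $B$ to the finite-dimensional range of $\Pi_x$.

\medskip\noindent\emph{Step 1: one point $x$.}
For independent random Hermitian matrices $H_i$, one has
$\esp\,\trace\exp(\sum H_i)\le\trace\exp(\sum\log\esp e^{H_i})$
\cite[Lemma 3.4]{tropp12}. Denote compressions to the range of $\Pi_x$ by bars.
By (\ref{eq:elem}),
$\log\cosh(\theta\bar A_i)\preceq\theta^2\bar A_i^2/2\preceq\theta^2\bar A_i$.
Hence
\begin{equation}\label{eq:onepoint}
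\esp\,e^{\Lambda(x)}\le\trace\,e^{-\beta\bar L}
\le\trace\big(\Pi_xe^{-\beta L}\big)\le30 .
\end{equation}
The second inequality is Jensen's inequality in an eigenbasis of $\bar L$, and
the third is Lemma~\ref{lem:trace}.

\medskip\noindent\emph{Step 2: all sparse points $x$.}
Consider the tests $\mathrm{Re}\ip hx>c$ and $\mathrm{Im}\ip hx>c$, where $h$ is
a direction occurring in $B$ and $c\in N^{-2}\mathbb Z\cap[-2N^7,2N^7]$. There
are at most $N^C$ tests, and they do not depend on the signs. Call $x$ and $x'$
equivalent if all tests agree. We claim that then
\begin{equation}\label{eq:equiv}
|\Lambda(x)-\Lambda(x')|\le C .
\end{equation}
Let $I-r^{\Num_h}$ occur in $B$, and put $z:=\ip hx$ and $z':=\ip h{x'}$. Either
$|z-z'|\le2N^{-2}$, or both $|z|$ and $|z'|$ are at least $2N^7$.

In the first case, (\ref{eq:weyl}) and (\ref{eq:fourier}) show that
$W(x)^*r^{\Num_h}W(x)$ and $W(x')^*r^{\Num_h}W(x')$ differ by at most $CN^{-2}$
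in norm. In the second case, take a unit vector $g$ in the range of $\Pi_x$. By
(\ref{eq:weyl}), $\|(\partial_h-z)g\|\le\sqrt p$. Also
$\|r^{\Num_h}\partial_h\|=\sup_{k\ge1}|r|^{k-1}\sqrt k=1$. Writing
$zg=\partial_hg-(\partial_h-z)g$, we obtain
$$
\|r^{\Num_h}g\|\le(1+\sqrt p)/|z|\le N^{-2},
$$
and the same holds at $x'$. In both cases, $\Pi W(x)^*r^{\Num_h}W(x)\Pi$ changes
by at most $CN^{-2}$ when $x$ is replaced by $x'$. Summing over the terms of $B$
proves (\ref{eq:equiv}).

Put $\tilde h_l:=(\sum_kh_kh_k^T)^{-1}h_l$. Then $|\tilde h_l|\le3$, and
$x=\sum_l\ip{h_l}x\tilde h_l$ for all $x$. For $J\subseteq\{1,\ldots,n\}$, let
$V_J$ be the complex span of $\{\tilde h_l:l\in J\}$. Recall that $M$ affine
threshold tests on $\R^k$ produce at most $(M+1)^k$ patterns of answers. So the
union of the $V_J$ with $|J|=k$ meets at most $N^{C_1k}$ equivalence classes,
for an absolute constant $C_1$. Fix one point in each of these classes. By
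(\ref{eq:onepoint}) and Markov's inequality, $\Lambda$ exceeds
$\log(30\cdot2^{k+4}N^{C_1k})$ at one of these points with probability at most
$2^{-k-4}$. Sum over $k\ge0$ and use (\ref{eq:equiv}). With probability at least
$7/8$,
\begin{equation}\label{eq:sparsepts}
\Lambda(x)\le C(|J|+1)\log N\qquad\text{for all $J$ and all }x\in V_J .
\end{equation}

\medskip\noindent\emph{Step 3: localization.}
Assume (\ref{eq:sparsepts}). Put $t:=N^{-2}$, $q:=\sqrt{1-t}$, $M_x:=M_{q,x}$
and $d\mu(x):=(t/\pi)^mdx$. Since $\trace\,q^{2\Num}=t^{-m}$, (\ref{eq:resol})
gives $\int M_x^2\,d\mu=I$. Fix a unit vector $f\in\mathcal H_m$ and put
$f_x:=M_xf$, so that $\int\|f_x\|^2d\mu=1$. Define
$$
J(x):=\{l:|\ip{h_l}x|>N^2\},\qquad
\hat x:=\sum_{l\in J(x)}\ip{h_l}x\tilde h_l\in V_{J(x)} .
$$
Then $|x-\hat x|\le3N^3$. We prove three estimates:
\begin{align}
\ip f{Bf}&\le\int\ip{f_x}{Bf_x}\,d\mu+C,\label{eq:loc1}\\
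\int\|(I-\Pi_{\hat x})f_x\|^2\,d\mu&\le20N^{-4},\label{eq:loc2}\\
\int|J(x)|\,\|f_x\|^2\,d\mu&\le2\ip f{Lf}+2.\label{eq:loc3}
\end{align}

For (\ref{eq:loc1}), note that $M_xW(y)M_x=W(y)\,W(x)M_{-y}M_0W(x)^*$. By
(\ref{eq:resol}), and (\ref{eq:trace}) with $T=qI$,
$$
\int M_xW(y)M_x\,d\mu=\exp\Big(-\frac{1-q}{1+q}|y|^2\Big)W(y).
$$
Since $(1-q)/(1+q)\le t$, (\ref{eq:fourier}) gives
$\|\int M_xAM_x\,d\mu-A\|\le Ct$ for every elementary $A$. Summing over the
terms of $B$ proves (\ref{eq:loc1}).

For (\ref{eq:loc2}), use $p(I-\Pi)\preceq\Num$ and (\ref{eq:weyl}):
$$
p\|(I-\Pi_{\hat x})f_x\|^2\le\sum_{i=1}^m\|(\partial_i-\hat x_i)f_x\|^2
\le2\sum_{i=1}^m\|(\partial_i-x_i)f_x\|^2+18N^6\|f_x\|^2 .
$$
The last sum equals $\ip f{W(x)\Num q^{2\Num}W(x)^*f}$. By (\ref{eq:resol}), its
integral is $t^m\trace(\Num q^{2\Num})=mq^2/t\le N^3$. Dividing by $p=N^{10}$
proves (\ref{eq:loc2}).

For (\ref{eq:loc3}), put $s:=N^{-4}$. By (\ref{eq:Maction}), the symbol of
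$M_x^2$ is $e^{-t|z-x|^2}$. Comparing symbols gives
$$
\int e^{-s|\ip hx|^2}M_x^2\,d\mu
=\frac t{t+s}\Big(1-\frac{ts}{t+s}\Big)^{\Num_h}
\succeq\Big(1-\frac st\Big)(I-\Delta_h).
$$
The indicator of $l\in J(x)$ is at most $2(1-e^{-s|\ip{h_l}x|^2})$. Hence
$\int|J(x)|M_x^2\,d\mu\preceq2L+2(ns/t)I$. As $ns/t\le1$, this proves
(\ref{eq:loc3}).

Now replace $f_x$ by $\Pi_{\hat x}f_x$ in (\ref{eq:loc1}). By (\ref{eq:loc2})
and the Cauchy--Schwarz inequality, this changes the integral by at most
$2\|B\|\sqrt{20}\,N^{-2}\le C$. Applying (\ref{eq:sparsepts}) at $\hat x$ and
then (\ref{eq:loc3}), we get
$$
\ip f{Bf}\le C+C\log N\int(|J(x)|+1)\|f_x\|^2d\mu
\le C\log N\,\big(1+\ip f{Lf}\big).
$$
If $f$ is orthogonal to constants, then $1\le3\ip f{Lf}$ by (\ref{eq:gap}). The
self-adjoint operators $B$ and $L$ vanish on constants, so
$B\preceq C(\log N)L$.
\end{proof}

\subsection{Successive halving}

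Apply Lemma~\ref{lem:span} to $e_1,\ldots,e_R$, remove the sublist obtained, and
repeat. This splits the list into $S_1,S_2,\ldots$, each of length at most $2d$
and dominating all later vectors. For $s\ge0$, let $\mathcal G_s$ be the union
of the $S_t$ with $2^s\le t<2^{s+1}$, and put
$H_s:=\sum_{e\in\mathcal G_s}\Delta_e$. At most $1+\log_2R$ of these groups are
non-empty, and $|\mathcal G_s|\le2^{s+1}d$. We keep $\mathcal G_0$ with unit
weights and reduce each other group separately.

Fix $s\ge1$, a sublist $\mathcal G$ of $\mathcal G_s$ of length $N\ge2d$, and
$0<\theta\le1$. Let $S_t$ be one of the $2^{s-1}$ lists forming
$\mathcal G_{s-1}$. Lift with respect to $S_t$ by Lemma~\ref{lem:lift}, apply
Lemma~\ref{lem:signs}, and bound $L$ by $\frac43\sum_{e\in S_t}A_e$. By
Lemma~\ref{lem:lift}(b), with probability at least $3/4$,
$$
\pm\sum_{e\in\mathcal G}\xi_e\Delta_e\preceq\theta\sum_{e\in\mathcal G}\Delta_e
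+\frac{C\log N}\theta\sum_{e\in S_t}\Delta_e .
$$
Some choice of signs therefore works for at least half of these lists $S_t$.
Averaging over them gives
\begin{equation}\label{eq:half}
\pm\sum_{e\in\mathcal G}\xi_e\Delta_e\preceq\theta\sum_{e\in\mathcal G}\Delta_e
+\frac{C\log N}{2^s\theta}H_{s-1}.
\end{equation}

Let $N_*:=C_2\varepsilon^{-2}d\log(d/\varepsilon)$, with $C_2$ a large absolute
constant. Start from $\mathcal G_s$. While more than $N_*$ vectors remain,
choose signs as in (\ref{eq:half}), keep the smaller sign class, and double the
weights. After $k$ rounds, the weights equal $2^k$ and at most
$N_k:=2^{s+1-k}d$ vectors remain. Let $F_k$ be the corresponding weighted sum of
projections, so $F_0=H_s$. In the next round, use
$\theta_k:=(d\log N_k/N_k)^{1/2}$. Then (\ref{eq:half}) gives
$$
\pm(F_{k+1}-F_k)\preceq C\theta_k(F_k+H_{s-1}).
$$
So $F_{k+1}+H_{s-1}$ lies between $(1\pm C\theta_k)(F_k+H_{s-1})$.

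Every round performed has $N_k>N_*$, and $N_k$ halves each time. Hence
$\sum_k\theta_k\le C(d\log N_*/N_*)^{1/2}$, which is an arbitrarily small
multiple of $\varepsilon$ when $C_2$ is large. In particular $\theta_k\le1$, and
the final sum $\tilde H_s$ satisfies
$$
\pm(\tilde H_s-H_s)\preceq\frac\varepsilon6(H_s+H_{s-1}).
$$
With $\tilde H_0:=H_0$, it follows that $\sum_s\tilde H_s$ lies between
$(1\pm\varepsilon/3)\sum_i\Delta_{e_i}$. It has at most $(1+\log_2R)N_*$ terms.
Dividing the weights by $1-\varepsilon/3$ completes the proof.
\hfill$\square$

\section{Proof of Theorem \ref{theo:quad}}\label{app:quad}

Let $U_0,\ldots,U_n$, $V_1,\ldots,V_n$ and all the noises $\nu_t,\nu'_s$ be
independent standard Gaussian variables. For $0<\eta<1$ and $1\le t,s\le n$, put
$$
V_0:=\sum_{i=1}^n\eta^{n-i}U_i+\nu_0,\qquad
U'_t:=U_t-U_{t-1}+\nu_t,\qquad
V'_s:=V_s-V_{s-1}+\nu'_s .
$$
The inputs are $X_j:=U_0$, the $4n$ variables $U_t,U'_t,V_s,V'_s$, and
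$d-4n-1$ further independent standard Gaussian variables. The variable $V_0$ is
not an input. The law of $\bo X$ is non-singular. Since $U_0$ enters no other
input than $U_1'$, we have $1/2\le\var[U_0|\bo X_u]\le1$ for every $u$.

Let $a(u)$ be the largest $t\in\{0,\ldots,n\}$ such that $u$ contains
$U'_1,\ldots,U'_t$ and none of $U_1,\ldots,U_t$. Define $b(u)$ in the same way
from the $V'_s$ and $V_s$. Put $\mathcal E_{t,s}:=\{u:a(u)\ge t,\ b(u)\ge s\}$,
which is empty if $t>n$ or $s>n$. By (\ref{eq:lambda}),
\begin{equation}\label{eq:mass}
\lambda(\mathcal E_{t,s})=\int_0^1\big(y(1-y)\big)^{t+s}dy,\qquad 1\le t,s\le n .
\end{equation}

Firstly, we estimate $\cov(U_0,V_s|\bo X_u)$ as $\eta\to0$. Let $u'$ be the part
of $u$ among the $U_t$ and $U'_t$. By Lemma~\ref{lem:path},
$\cov(U_0,U_i|\bo X_{u'})$ is positive for $i\le a(u)$ and zero otherwise, and
it does not depend on $\eta$. Thus $c:=\cov(U_0,V_0|\bo X_{u'})$ is of exact
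order $\eta^{n-a(u)}$ if $a(u)\ge1$, and is zero if $a(u)=0$. Also
$w:=\var[V_0|\bo X_{u'}]\in[1,n+1]$. The residual of the regression of $U_0$ on
$(\bo X_{u'},V_0)$ is independent of $(\bo X_u,V_0,V_s)$. Therefore
$$
\cov(U_0,V_s|\bo X_u)=\frac cw\,\cov(V_0,V_s|\bo X_u).
$$
Given $\bo X_{u'}$, the variables $V_0,\ldots,V_n$ are independent, with
variances $w,1,\ldots,1$. So the last covariance is a continuous function of $w$
alone. By Lemma~\ref{lem:path}, it is positive if $b(u)\ge s$ and zero
otherwise.

Secondly, fix $1\le t,s\le n$. Take $\tau:=\eta^{t-n-1/2}$ and the model
$f:=\exp(\tau V_s-\tau^2)$, which is a normalized function $E_z$. By
(\ref{eq:delta}),
$$
\sigma^{tot}_{u,j}
=1-\exp\Big(-\frac{\tau^2\cov(U_0,V_s|\bo X_u)^2}{\var[U_0|\bo X_u]}\Big).
$$
As $\eta\to0$, this tends to $1$ if $u\in\mathcal E_{t,s}$ and to $0$ otherwise.

Finally, let $\omega$ be any $\kappa$-design of type $tot$. The model $f=U_0$
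has $\sigma^{tot}_{u,j}=\var[U_0|\bo X_u]$, so $\sum_u\omega_u\le2\kappa$. Hence
(\ref{eq:design}) gives, uniformly over such designs as $\eta\to0$,
$$
\lambda(\mathcal E_{t,s})-o(1)\le\omega(\mathcal E_{t,s})
\le\kappa\lambda(\mathcal E_{t,s})+o(1).
$$
By (\ref{eq:mass}) and $y(1-y)\le1/4$,
$$
\omega\big(\mathcal E_{t,s}\setminus(\mathcal E_{t+k,s}\cup\mathcal E_{t,s+k})\big)
\ge(1-2\kappa4^{-k})\lambda(\mathcal E_{t,s})-o(1).
$$
For small $\eta$, this is positive for all $1\le t,s\le n$. The sets obtained
for $t,s\in\{1,1+k,1+2k,\ldots\}$ are disjoint, and each contains a coalition
with $\omega_u>0$. There are $\lceil n/k\rceil^2$ of them.
\hfill$\square$

\section{Proof of Theorem \ref{theo:exp}}\label{app:exp}

Suppose that, along a sequence of models, $\sigma^*_{u,j}$ has a positive limit
while $\sigma^*_{v,j}\to0$ for all $v\ne u$. The first inequality in
(\ref{eq:design}) then forces $\omega_u>0$. We construct such models in each
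case.

\medskip\noindent(i) Put $n:=\lfloor(d-2)/3\rfloor$. Consider a graph on the
inputs whose successive layers are $\{j\}$, then $n$ layers of three vertices,
then a single vertex $k$. Consecutive layers are completely joined, and any
remaining vertices are isolated. The adjacency matrix $\mathcal A$ has norm at
most $6$. Let $\bo X$ be centered Gaussian with precision matrix
$I-\mathcal A/7$, whose condition number is at most $13$.

Choose a path from $j$ to $k$ with one vertex in each layer, and let $u$ be the
set of vertices off this path. There are $3^n$ such sets. Take
$$
f_\tau:=X_k\cos(\tau\zeta),\qquad \zeta:=\sum_{i\in u}X_i,\qquad\tau\to\infty .
$$
If $v\supseteq u$, then $\zeta$ is a function of $\bo X_v$, and
$$
\sigma^{sh}_{v,j}=\esp[\cos^2(\tau\zeta)]\,
\frac{\cov(X_j,X_k|\bo X_v)^2}{\var[X_j|\bo X_v]} .
$$
By Lemma~\ref{lem:path}, this has a positive limit for $v=u$. It is zero for
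$v\supsetneq u$, since such a $v$ contains $k$ or cuts the path.

If $v\not\supseteq u$, then $\zeta$ has a constant conditional variance
$\gamma>0$ given $(\bo X_v,X_j)$. Let $c$ be its conditional covariance with
$X_k$. Gaussian integration gives
$$
\big|\esp[f_\tau|\bo X_v,X_j]\big|\le e^{-\gamma\tau^2/2}
\big(|\esp[X_k|\bo X_v,X_j]|+\tau|c|\big).
$$
This tends to $0$ in $L^2$, so $\sigma^{sh}_{v,j}\to0$.

\medskip\noindent(ii) After standardizing the inputs,
$X_j-\esp[X_j|\bo X_u]=X_j-(|u|+1)^{-1}\sum_{i\in u}X_i$. Hence
$|\ip{e_u}{e_v}|<1$ for $u\ne v$. Let $f$ be the normalized Hermite polynomial
of degree $k\ge1$ in $\ip{e_u}{\bo G}$. Then
$\sigma^{fo}_{v,j}=\ip{e_u}{e_v}^{2k}$, and we let $k\to\infty$.

\medskip\noindent(iii) Take $j=1$. List the subsets of $\{2,\ldots,d-1\}$ as
$u_1,\ldots,u_M$, with $M=2^{d-2}$. Let $\Theta$ be uniform on
$\{1,\ldots,M\}$. Given $\Theta=k$, let $\bo Y$ have the law of $\bo Y^{(u_k)}$
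in (\ref{eq:chain}). Put
$$
X_1:=Y_1,\qquad X_i:=\Theta+\Phi(Y_i),\quad i\ge2 .
$$
The vector $\bo X$ has a density. Each $X_i$ with $i\ge2$ determines
$(\Theta,Y_i)$, and $X_1$ is independent of $\Theta$.

Consider any ordering of the inputs. Let $Z_1,\ldots,Z_d$ be the innovations of
$\bo Y$ in this ordering, computed conditionally on $\Theta$. Let $i$ be the
first input other than $1$. The innovation of $X_i$ is $(\Theta-1+Z_i)/M$, which
encodes the pair $(\Theta,Z_i)$. The innovation of every other $X_l$ is $Z_l$.
Resampling the innovation of $X_1$ therefore keeps $\Theta$ and resamples only
$Z_1$.

Hence, for the model $f:=Y_d\,\mathbf 1_{\{\Theta=k\}}$, the value of
$\sigma^{tot}_{v,1}$ is $1/M$ times the value in (\ref{eq:key}) for
$\bo Y^{(u_k)}$. It is positive exactly when $v=u_k$. Every design thus contains
$u_1,\ldots,u_M$.
\hfill$\square$

\end{appendices}

\end{document}
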